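\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Sine}{\mathsf{Sine}}
\newcommand{\Y}{\mathsf Y}
\newcommand{\dd}{\,\mathrm d}
\allowdisplaybreaks[2]
\title[A short proof of fourth-order fusion]{A short proof of the fourth-order fusion asymptotics for\texorpdfstring{\ $\Sine_\beta$}{ Sine beta}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60B20, 60G55, 82B21}
\keywords{Sine beta process, fusion asymptotics, circular Jacobi ensemble, Ward identity, rotation invariance}
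\begin{document}
\begin{abstract}
We give a short proof of Fang's fourth-order expansion of the $m$-point correlation function of $\Sine_\beta$ at a full collision, in its whole range $m\ge2$, $m\beta>3$. We quote the stochastic-zeta formula for the correlations and the convergence in law of the circular Jacobi characteristic polynomial. The rest is calculus with finitely many particles. One Ward identity bounds the moments of an inverse-square sum uniformly in the particle number, and it also reduces the fourth-order coefficient to two linear equations. The same sum controls the Taylor remainder, because configurations with a particle near the collision can be handled by a rotation. In the same range, the argument improves the remainder from $o(\varepsilon^4)$ to $O(|\varepsilon|^s)$ whenever $4<s\le5$ and $s<m\beta+1$.
\end{abstract}
\maketitle

\section{Introduction and main results}
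When $m$ points of the $\Sine_\beta$ process merge, their correlation function vanishes like a power of the Vandermonde determinant. The corrections to this law measure how the other particles react to the shape of the shrinking cluster. This paper gives an elementary derivation of the first two corrections when $m\beta>3$.

Let the intensity be $1/(2\pi)$. Assiotis and Najnudel \cite[Theorem 1.8]{AN} proved that, for all $\beta>0$, the $m$-point correlation function is
\begin{equation}\label{eq:representation}
 \rho_\beta^{(m)}(x)=C_\beta^{(m)}\prod_{i<j}|x_i-x_j|^\beta\,F(x),
 \qquad F(x)=\E\prod_{i=2}^m|\xi(x_i-x_1)|^\beta.
\end{equation}
The random entire function $\xi=\xi^{\beta,m\beta/2}$ is the Hua--Pickrell stochastic zeta function of Li and Valk\'o \cite{LV}, normalized by $\xi(0)=1$. The constant $C_\beta^{(m)}>0$ is explicit, but its value will play no role.

Our notation for collision profiles follows \cite{FangFourth}. For $a\in\R^m$ write
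\[
 b_i=a_i-\frac1m\sum_ja_j,\qquad p_r(a)=\sum_ib_i^r,\qquad
 V(a)=\sum_{i<j}(a_i-a_j)^2=mp_2(a),
\]
and let $R_{\beta,m}(\varepsilon;a)=F(\varepsilon a)$. If $\varepsilon\ne0$ and the $a_i$ are distinct, this is the normalized correlation
\[
 R_{\beta,m}(\varepsilon;a)=
 \frac{\rho_\beta^{(m)}(\varepsilon a_1,\ldots,\varepsilon a_m)}
 {C_\beta^{(m)}|\varepsilon|^{\beta\binom m2}\prod_{i<j}|a_i-a_j|^\beta}.
\]
For even $\beta$, series expansions are available from Forrester's hypergeometric formulas \cite[Chapter 13]{Forrester} and, when $m=2$, from the work of Qu and Valk\'o \cite{QV}. For general $\beta$, Fang found the quadratic term when $m\beta>1$ \cite{FangSecond}, the first correction when $m\beta\le1$ \cite{FangCritical}, and the quartic term when $m\beta>3$ \cite[Theorem 1.1]{FangFourth}. We reprove the last result, with a quantitative remainder. Set
\begin{align*}
 \mathcal D_{\beta,m}&=(m\beta-1)(m\beta-3)(2m+1)(2m+3)\bigl((2m+1)\beta-2\bigr),\\
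 \mathcal T_{\beta,m}&=m(2m+3)\beta-6(m+1).
\end{align*}

\begin{theorem}[Fang's expansion, with a power remainder]\label{thm:main}
Suppose that $m\ge2$ and $m\beta>3$, and fix $s\in(4,5]$ with $s<m\beta+1$. There is a constant $C=C(m,\beta,s)$ such that, for all $a\in\R^m$ and $\varepsilon\in\R$,
\begin{equation}\label{eq:main}
 \left|R_{\beta,m}(\varepsilon;a)-1
 +\frac{\beta^2V(a)}{8(m\beta-1)(2m+1)}\varepsilon^2
 -c_{4,\beta,m}(a)\varepsilon^4\right|
 \le C|\varepsilon|^s\max_i|b_i|^s,
\end{equation}
where
\begin{equation}\label{eq:c4}
 c_{4,\beta,m}(a)=\frac{\beta^4m}{128\,\mathcal D_{\beta,m}}
 \left\{\mathcal T_{\beta,m}\,p_2(a)^2-2m\,p_4(a)\right\}.
\end{equation}
In particular, the remainder is $o(\varepsilon^4)$ uniformly on every compact set of profiles, whether or not their coordinates are distinct.
\end{theorem}

\begin{corollary}[Pair correlation; cf.\ {\cite[Corollary 1.2]{FangFourth}}]\label{cor:pair}
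If $\beta>3/2$, $4<s\le5$ and $s<2\beta+1$, then
\[
 \frac{\rho_\beta^{(2)}(0,x)}{C_\beta^{(2)}|x|^\beta}
 =1-\frac{\beta^2x^2}{40(2\beta-1)}
 +\frac{\beta^4(7\beta-10)x^4}{4480(2\beta-1)(2\beta-3)(5\beta-2)}+O(|x|^s).
\]
\end{corollary}
\begin{proof}
Apply the theorem with $\varepsilon=x$ and $b=(-\frac12,\frac12)$.
\end{proof}

The only earlier proof that we know for the whole range $m\beta>3$ is that of \cite{FangFourth}. It expands the limiting function $\xi$ about one of the colliding points. The slope $\xi'(0)$ then enters every coefficient, and five mixed moments of degree four appear. They are evaluated from seven identities, generated by four vector fields. The passage to the limit rests on trace moments from \cite{AGS} and complex-plane estimates from \cite{AN}. These two inputs have different ranges of exponents, so the expansion under the expectation needs a truncation argument with two moment exponents and many cases.

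We work instead with $N$ particles and expand the logarithm of the characteristic polynomial about the center of the profile. The slope cancels, and only an inverse-square sum $Q$ and its derivatives remain. Two observations then complete the proof.

First, a single Ward identity, tested against a real power of $Q$, bounds the moments of $Q$ uniformly in $N$. Tested against three polynomials, it gives the coefficients (Section~\ref{sec:ward}).

Second, the length $Q^{-1/2}$ is $1$-Lipschitz under rotation of the configuration. By an exact change of variables, the region where Taylor's formula fails therefore contributes no more than a tail probability of $Q$ (Section~\ref{sec:taylor}). This is what makes the centered product usable. Its total exponent is $m\beta$, the endpoint avoided in \cite[Section 5]{FangFourth}; see also \cite[Remark 5.3]{FangSecond}.

The only results we quote are \eqref{eq:representation} and Proposition~\ref{prop:input}. Both are also used in \cite{FangFourth}, and neither gives any rate as the points merge. The results of \cite[Section 7]{FangFourth} on general potentials are not discussed here.

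\section{Stochastic-zeta input and rotation of the angles}\label{sec:input}
From now on $m\ge2$ and $\alpha=m\beta>3$. For $N\ge1$, let $\Prob_N$ and $\E_N$ refer to the circular Jacobi ensemble. This is the law on $(\R/2\pi\mathbb Z)^N$ with density proportional to
\[
 W(\theta)=\prod_{j<k}\left|\sin\frac{\theta_j-\theta_k}2\right|^\beta
 \prod_j\left|\sin\frac{\theta_j}2\right|^\alpha.
\]
Its normalized characteristic polynomial is
\[
 f_N(z)=e^{-iz/2}\prod_j\frac{e^{iz/N}-e^{i\theta_j}}{1-e^{i\theta_j}}
 =\prod_j\frac{\sin\bigl((\theta_j-z/N)/2\bigr)}{\sin(\theta_j/2)}.
\]

\begin{proposition}[{\cite{LV}; see \cite[Propositions 2.7 and 2.8]{AN}}]\label{prop:input}
As $N\to\infty$, $f_N$ converges in law to $\xi$ for the topology of locally uniform convergence on $\C$.
\end{proposition}

For a function $G$ of the angles and $t\in\R$, write
$G_t(\theta)=G(\theta_1-t/N,\ldots,\theta_N-t/N)$.
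The pair factors of $W$ do not change under this rotation, so $W_t=|f_N(t)|^\alpha W$. Since Lebesgue measure is rotation invariant,
\begin{equation}\label{eq:rotation}
 \E_N\bigl[|f_N(t)|^\alpha G_t\bigr]=\E_NG
 \qquad\text{for every measurable }G\ge0.
\end{equation}
For $x\in\R^m$, put
\[
 \Pi_N(x)=\prod_{i=1}^m|f_N(x_i)|^\beta.
\]

\begin{lemma}[Finite approximation]\label{lem:limit}
For every $x\in\R^m$, $\E_N\Pi_N(x)\to F(x)$ as $N\to\infty$.
\end{lemma}
\begin{proof}
We have $\E_N\Pi_N(x)=\int\prod_iW_{x_i}^{1/m}\dd\theta\big/\int W\dd\theta$. Like $F(x)$, this is unchanged by a common shift of the $x_i$, so we may assume $x_1=0$. Then $f_N(x_1)=1$, and the arithmetic--geometric mean inequality and \eqref{eq:rotation} give
\[
 \E_N\bigl[\Pi_N(x)^{m/(m-1)}\bigr]\le\frac1{m-1}\sum_{i=2}^m\E_N|f_N(x_i)|^\alpha=1.
\]
Thus the variables $\Pi_N(x)$ are uniformly integrable, and Proposition~\ref{prop:input} gives the claim.
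\end{proof}

The lemma is not new. This limit underlies \eqref{eq:representation} in \cite{AN}, and the use of an anchor point to gain integrability also appears in \cite{FangSecond,CMNN}.

\section{A finite Ward identity and the inverse-square sum}\label{sec:ward}
Fix $N$, let $\kappa=1/(4N^2)$, and define
\[
 y_j=\frac1{2N}\cot\frac{\theta_j}2,\qquad
 w_j=y_j^2+\kappa=\frac{\kappa}{\sin^2(\theta_j/2)},\qquad
 S=\sum_jy_j,\qquad Q=\sum_jw_j.
\]
Put $\partial_j=-N^{-1}\partial/\partial\theta_j$, so that $\partial_jy_j=w_j$ and $\partial_jw_j=2y_jw_j$. We use the two derivations
\[
 G'=\sum_j\partial_jG=\frac{\mathrm d}{\mathrm dt}G_t\Big|_{t=0},
 \qquad \Y G=\sum_jy_j\partial_jG.
\]
Away from the zeros of $f_N$ we have $\frac{\mathrm d}{\mathrm dt}\log|f_N(t)|=-S_t$. Further differentiation gives $S'=Q$ and
\[
 Q'=2\sum_jy_jw_j,\qquad
 Q''=\sum_j(2w_j+4y_j^2)w_j,\qquad
 Q'''=\sum_j(16w_j+8y_j^2)y_jw_j.
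\]
Since $y_j^2\le w_j\le Q$, it follows that
\begin{equation}\label{eq:Q-bounds}
 |Q'|\le2Q^{3/2},\qquad 0\le Q''\le6Q^2,\qquad |Q'''|\le24Q^{5/2}.
\end{equation}
The same formulas show that
\begin{equation}\label{eq:Y}
 \Y S=\tfrac12Q',\qquad
 \Y Q=2\sum_jy_j^2w_j=\tfrac13(Q''-2\kappa Q)\le2Q^2.
\end{equation}

Say that a function has \emph{order} $\nu\ge0$ if it is smooth where no angle vanishes and, for each $k\ge0$, its $k$th partial derivatives are $O(Q^{(\nu+k)/2})$. The constants here may depend on $N$, since this notion serves only to justify integration by parts. Orders add under multiplication, and a derivative raises the order by one. The functions $y_j$ and $S$ have order $1$, and $Q^r$ has order $2r$ for every real $r\ge0$.

\begin{lemma}[Ward identity]\label{lem:ward}
Functions of order less than $\alpha+1$ are $\Prob_N$-integrable. If $H$ has order less than $\alpha$, then
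\begin{equation}\label{eq:infinitesimal}
 \alpha\,\E_N[SH]=\E_NH'.
\end{equation}
If $G$ has order less than $\alpha-1$, then
\begin{equation}\label{eq:ward}
 \Lambda\,\E_N[QG]=\gamma_N\,\E_NG+\E_N\Bigl[2m\,\Y G+\frac1\alpha G''\Bigr],
\end{equation}
where $\Lambda=(2m+1)(\alpha-1)$ and $\gamma_N=\frac\alpha4\bigl(1+\frac{2m}N\bigr)$.
\end{lemma}
\begin{proof}
Let $\sigma=\min_j|\sin(\theta_j/2)|$. Then $Q\le\sigma^{-2}$ and $W\le\sigma^\alpha$, and $\sigma^q$ is Lebesgue integrable for $q>-1$. This proves the first assertion.

By the subtraction formula for the cotangent,
\[
 \partial_j\log W=-\alpha y_j-\frac\beta{2N}\sum_{k\ne j}\cot\frac{\theta_j-\theta_k}2
 =-\alpha y_j+\beta\sum_{k\ne j}\frac{y_jy_k+\kappa}{y_j-y_k}.
\]
Let $H$ have order $\nu<\alpha$. Then $HW=O(\sigma^{\alpha-\nu})$ extends continuously to the torus, and
\[
 |\partial_j(HW)|\le C_{N,H}\Bigl(\sigma^{\alpha-\nu-1}
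 +\sum_{k\ne j}\Bigl|\sin\frac{\theta_j-\theta_k}2\Bigr|^{\beta-1}\Bigr).
\]
Both exponents exceed $-1$, so this bound is integrable, also when $\beta<1$. For almost every choice of the other angles, $HW$ is thus a continuous periodic function of $\theta_j$, smooth off finitely many points, with an integrable derivative. Hence $\int\partial_j(HW)\dd\theta=0$, that is,
\begin{equation}\label{eq:ibp}
 \E_N\Bigl[\partial_jH-\alpha y_jH+\beta H\sum_{k\ne j}\frac{y_jy_k+\kappa}{y_j-y_k}\Bigr]=0.
\end{equation}
On summing over $j$, the pair terms cancel and we obtain \eqref{eq:infinitesimal}.

Next take $H=y_jG$ in \eqref{eq:ibp} and sum over $j$. We have $\sum_j\partial_j(y_jG)=QG+\Y G$ and $\sum_jy_j^2=Q-\frac1{4N}$, while
\[
 \sum_j\sum_{k\ne j}y_j\,\frac{y_jy_k+\kappa}{y_j-y_k}
 =\sum_{j<k}(y_jy_k+\kappa)=\frac12\Bigl(S^2-Q+\frac14\Bigr).
\]
After multiplication by $2m$, the result is
\[
 (\Lambda+1)\,\E_N[QG]=\gamma_N\,\E_NG+2m\,\E_N[\Y G]+\alpha\,\E_N[S^2G].
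\]
Finally, \eqref{eq:infinitesimal} with $H=SG$ and then with $H=G'$ gives
\[
 \alpha\,\E_N[S^2G]=\E_N[QG+SG']=\E_N[QG]+\frac1\alpha\E_NG''.
\]
This proves \eqref{eq:ward}.
\end{proof}

Integration by parts in Selberg-type integrals is a classical method; see Aomoto \cite{Aomoto}. The case $H=S$ of \eqref{eq:infinitesimal} is \cite[Proposition 3.1]{FangSecond}. Our two vector fields are the first two of the four in \cite[Lemma 3.1]{FangFourth}, where the test functions are polynomials. Allowing real powers, a familiar way to gain integrability, makes the identity supply its own moment bound.

\begin{proposition}[Uniform moment bound]\label{prop:bound}
For $4\le s<\alpha+1$ and every $N\ge1$,
\[
 \bigl(\E_NQ^{s/2}\bigr)^{2/s}\le\frac{\alpha}{4(\alpha+1-s)}.
\]
\end{proposition}
\begin{proof}
Take $G=Q^r$ with $r=s/2-1\ge1$. Its order is $2r<\alpha-1$. By \eqref{eq:Y}, $\Y G\le2rQ^{r+1}$, and by \eqref{eq:Q-bounds},
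\[
 G''=rQ^{r-1}Q''+r(r-1)Q^{r-2}(Q')^2\le2r(2r+1)Q^{r+1}\le2r\alpha\,Q^{r+1}.
\]
So \eqref{eq:ward} and $\gamma_N\le(2m+1)\alpha/4$ yield
\[
 (\alpha-1-2r)\,\E_NQ^{r+1}\le\frac\alpha4\,\E_NQ^r
 \le\frac\alpha4\bigl(\E_NQ^{r+1}\bigr)^{r/(r+1)}.
\]
The last expectation is finite by Lemma~\ref{lem:ward}, so we may divide by its power on the right.
\end{proof}

\begin{proposition}[Limiting moments]\label{prop:moments}
One has $\E_NQ'=0$ for every $N$. As $N\to\infty$,
\[
 \E_NQ\to\frac\alpha{4\Lambda},\qquad
 \E_NQ^2\to\frac{m\beta^2\,\mathcal T_{\beta,m}}{16\,\mathcal D_{\beta,m}},\qquad
 \E_NQ''\to\frac{3m^2\beta^3}{8\,\mathcal D_{\beta,m}}.
\]
\end{proposition}
\begin{proof}
The reflection $\theta\mapsto-\theta$ preserves $W$ and changes the sign of $Q'$, so $\E_NQ'=0$. The choice $G=1$ in \eqref{eq:ward} gives $\E_NQ=\gamma_N/\Lambda$.

Because $\alpha>3$, Lemma~\ref{lem:ward} allows $H$ of order $3$ and $G$ of order $2$. Put $A_N=\E_NQ^2$ and $B_N=\E_N[SQ']$. The choices $H=S$, $Q'$ and $SQ$ in \eqref{eq:infinitesimal} give
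\[
 \alpha\,\E_NS^2=\E_NQ,\qquad \E_NQ''=\alpha B_N,\qquad \alpha\,\E_N[S^2Q]=A_N+B_N.
\]
Now use \eqref{eq:ward} with $G=Q$ and with $G=\alpha S^2$. By \eqref{eq:Y} and $(S^2)''=2(Q^2+SQ')$, the two equations are
\begin{align*}
 \Lambda A_N-\bigl(1+\tfrac23m\alpha\bigr)B_N&=\bigl(\gamma_N-\tfrac43m\kappa\bigr)\E_NQ,\\
 (\Lambda-2)A_N+(\alpha-2m-3)B_N&=\gamma_N\,\E_NQ.
\end{align*}
Both right-hand sides tend to $g=\alpha^2/(16\Lambda)$. The matrix does not depend on $N$. Since $(\alpha-2m-3)+(1+\frac23m\alpha)=\mathcal T_{\beta,m}/3$, its determinant $d$ satisfies
\[
 3d=\Lambda\mathcal T_{\beta,m}-4m\alpha-6
 =(2m+3)(\alpha-3)\bigl((2m+1)\alpha-2m\bigr)
 =\frac{m\,\mathcal D_{\beta,m}}\Lambda>0.
\]
By Cramer's rule, $A_N\to g\mathcal T_{\beta,m}/(3d)$ and $\alpha B_N\to2\alpha g/d$. These are the stated values.
\end{proof}

\section{A Taylor estimate uniform in the particle number}\label{sec:taylor}
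Call $x\in\R^m$ \emph{centered} if $\sum_ix_i=0$. For such $x$ we have $p_r(x)=\sum_ix_i^r$, and we define
\begin{equation}\label{eq:P}
 P_N(x)=1-\frac\beta2p_2(x)Q-\frac\beta6p_3(x)Q'-\frac\beta{24}p_4(x)Q''
 +\frac{\beta^2}8p_2(x)^2Q^2.
\end{equation}

\begin{proposition}[Taylor estimate]\label{prop:taylor}
Let $x$ be centered, $\delta=\max_i|x_i|$, and $4\le s\le5$. Then
\[
 \E_N|\Pi_N(x)-P_N(x)|\le C\delta^s\,\E_NQ^{s/2},
\]
where $C$ depends only on $m$ and $\beta$.
\end{proposition}
\begin{proof}
We may assume $\delta>0$. All constants in this proof depend only on $m$ and $\beta$. Put $\ell=Q^{-1/2}$, with $\ell=0$ if some angle vanishes. Almost surely $\ell>0$. The function $t\mapsto\ell_t$ is then continuous and vanishes exactly at the zeros of $f_N$. Between those zeros its derivative has modulus at most one, by the first bound in \eqref{eq:Q-bounds}. Therefore
\begin{equation}\label{eq:lipschitz}
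 |\ell_t-\ell|\le|t|\qquad(t\in\R).
\end{equation}
Write $\tau=\delta/\ell$, so that the bound to be proved is $C\,\E_N\tau^s$. By \eqref{eq:Q-bounds}, each term of degree $k$ in $x$ in \eqref{eq:P} is $O(\tau^k)$.

\emph{The event $\ell\ge2\delta$.} For $|t|\le\delta$, \eqref{eq:lipschitz} gives $\ell_t\ge\ell/2$. Hence $f_N(t)\ne0$, and the fifth derivative of $\log|f_N(t)|$, which is $-Q'''_t$, is $O(\ell^{-5})$. Apply Taylor's formula at each $x_i$ and add the results. The linear terms $-Sx_i$ cancel, leaving
\[
 \log\Pi_N(x)=-\frac\beta2p_2(x)Q-\frac\beta6p_3(x)Q'-\frac\beta{24}p_4(x)Q''+O(\tau^5).
\]
As $\tau\le1/2$, exponentiation gives $|\Pi_N(x)-P_N(x)|\le C\tau^5\le C\tau^s$.

\emph{The event $\ell<2\delta$.} Here $\tau>1/2$, so $|P_N(x)|\le C\tau^s$. Also, \eqref{eq:lipschitz} gives $\ell_{x_i}<3\delta$ for every $i$. By the arithmetic--geometric mean inequality, then \eqref{eq:rotation}, and then Markov's inequality,
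\[
 \E_N\bigl[\Pi_N(x)\mathbf 1_{\{\ell<2\delta\}}\bigr]
 \le\frac1m\sum_{i=1}^m\E_N\bigl[|f_N(x_i)|^\alpha\mathbf 1_{\{\ell_{x_i}<3\delta\}}\bigr]
 =\Prob_N(\ell<3\delta)\le3^s\,\E_N\tau^s.
\]
Adding the contributions of the two events proves the proposition.
\end{proof}

The inequality $|Q'|\le2Q^{3/2}$ says that $-\log|f_N|$ is self-concordant between its poles, in the sense of Nesterov and Nemirovskii \cite{NN}. The Lipschitz bound \eqref{eq:lipschitz} is a standard form of that property.

\section{Proof of the fusion theorem}\label{sec:proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The point $x=\varepsilon b$ is centered, and $F(x)=F(\varepsilon a)=R_{\beta,m}(\varepsilon;a)$. Propositions~\ref{prop:bound} and~\ref{prop:taylor} give
\[
 |\E_N\Pi_N(x)-\E_NP_N(x)|\le C(m,\beta,s)\,|\varepsilon|^s\max_i|b_i|^s
 \qquad\text{for every }N.
\]
Let $N\to\infty$ with $x$ fixed. The first expectation tends to $F(x)$ by Lemma~\ref{lem:limit}. By Proposition~\ref{prop:moments}, the second tends to
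\[
 1-\frac{m\beta^2p_2(a)}{8\Lambda}\varepsilon^2
 +\left(\frac{m\beta^4\,\mathcal T_{\beta,m}}{128\,\mathcal D_{\beta,m}}p_2(a)^2
 -\frac{m^2\beta^4}{64\,\mathcal D_{\beta,m}}p_4(a)\right)\varepsilon^4.
\]
Since $mp_2(a)=V(a)$, this proves \eqref{eq:main} and \eqref{eq:c4}.
\end{proof}

\section{A classical check and higher orders}\label{sec:higher}
For $m=\beta=2$, the three limits in Proposition~\ref{prop:moments} are $1/15$, $1/168$ and $1/70$. With $a=(0,1)$, formula \eqref{eq:P} gives the quadratic coefficient $-1/30$ and the quartic coefficient $1/1344-1/6720=1/1680$. The sine kernel gives the same values:
\[
 \frac{12}{\varepsilon^2}\left(1-\frac{\sin^2(\varepsilon/2)}{(\varepsilon/2)^2}\right)
 =1-\frac{\varepsilon^2}{30}+\frac{\varepsilon^4}{1680}+O(\varepsilon^6).
\]

The estimates above are not specific to degree four. They also show that an expansion through order $\varepsilon^{2k}$ exists when $k\ge2$ and $m\beta>2k-1$, the range suggested in \cite[Section 8]{FangFourth}.

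\begin{proposition}[Existence of higher terms]\label{prop:higher}
Let $m\ge2$ and $4<s<m\beta+1$. There are an even polynomial $P$ of degree less than $s$ and a constant $C$ such that $|F(x)-P(x)|\le C\max_i|x_i|^s$ for all centered $x\in\R^m$.
\end{proposition}
\begin{proof}
Let $n$ be the integer with $n<s\le n+1$. By induction, the $k$th derivative of $w_j$ is a linear combination of monomials $y_j^uw_j^v$ with $v\ge1$ and $u+2v=k+2$, with coefficients independent of $N$. Hence $|Q^{(k)}|\le C_kQ^{1+k/2}$, and reflection multiplies $Q^{(k)}$ by $(-1)^k$. Redefine $P_N(x)$ as the part of degree at most $n$ in $x$ of
\[
 \exp\Bigl(-\beta\sum_{k=2}^n\frac{p_k(x)}{k!}Q^{(k-2)}\Bigr).
\]
Its coefficients of degree $k$ are $O(Q^{k/2})$, uniformly in $N$.

Use the notation of the proof of Proposition~\ref{prop:taylor}. On $\{\ell\ge2\delta\}$, Taylor's formula of degree $n$ gives $|\Pi_N-P_N|\le C\tau^{n+1}\le C\tau^s$. On $\{\ell<2\delta\}$ we have $|P_N|\le C\tau^s$, and the estimate for $\Pi_N$ is unchanged. Proposition~\ref{prop:bound} now shows that $|\E_N\Pi_N-\E_NP_N|\le C\delta^s$ and that the coefficients of $\E_NP_N$ are bounded in $N$. Those of odd degree vanish by reflection. Pass to a subsequence along which all the coefficients converge, and apply Lemma~\ref{lem:limit}.
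\end{proof}

\section{Further questions}
Proposition~\ref{prop:higher} does not evaluate the coefficients beyond degree four. It would be useful to know whether \eqref{eq:infinitesimal} and \eqref{eq:ward} lead to a closed formula in every degree.

Our argument gives no fourth-order statement at $m\beta=3$, where $\E_NQ^2$ is already infinite for finite $N$. A truncated power of $Q$ in \eqref{eq:ward} may be a way to study the logarithmic term that \cite[Section 8]{FangFourth} asks about.

\end{document}
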